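# Identification of inhomogeneous Lévy jump-diffusions from barrier options of a single maturity

Claude

*Autonomous unpublished manuscript*

## Abstract

European options with finitely many maturities reveal only finitely many time integrals of the triplet of an inhomogeneous Lévy model. For this reason the triplet is usually assumed to be constant between maturities. Here it is shown when continuously monitored barrier options of one maturity determine the triplet at all earlier times.

The processes considered have bounded parameters, finite jump intensity and a volatility bounded away from zero. If all jumps have the same sign, the joint law of the maximum and the terminal value determines the process up to a deterministic time change. The dependence on time may be merely measurable. If jumps of both signs occur, the same holds among piecewise analytic triplets, provided the joint law of the minimum and the terminal value is also given. A non-zero interest rate removes the time change.

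Counterexamples show that the second barrier cannot be dropped for two-sided jumps, and that the diffusion cannot be dropped in either result. Finally, for two compact classes of models, shrinking confidence sets and a consistent test of homogeneity are constructed from noisy quotes.

# Chapter 1. Introduction

A pricing model is calibrated to liquid options so that other contracts, in particular path-dependent ones, can be priced. For exponential Lévy models this can be done without parametric assumptions. Cont and Tankov (2004) used entropy regularization. Belomestny and Reiß (2006) introduced the spectral method and determined its minimax rates, and Söhl (2014) added confidence sets. In applications, different maturities lead to different triplets (Söhl and Trabs, 2014).

The report that is the starting point of this work, cited as (Report), therefore lets the triplet change at the quoted maturities. It keeps the triplet constant in between, noting that finitely many maturities cannot identify smooth parameter functions. It also asks for a test of homogeneity.

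For European options this obstruction cannot be overcome. Rearranging the triplet in time between two maturities changes no quoted price, so no test based on these prices can detect it. Barrier options, which are actively traded in currency markets, do react to the order of events. The question studied here is whether they determine that order, even if only one maturity is quoted.

Earlier work approaches this question from several sides.

- **Calibration to barrier quotes.** Carr and Crosby (2010) fit parametric Lévy models to barrier and European prices. Guillaume (2026) argues, for stochastic clock models, that barriers constrain features which European options miss.
- **One-sided jumps.** Bayraktar and Nadtochiy (2015) express the joint law of a homogeneous one-sided Lévy process and its maximum through its marginals.
- **Uniqueness from extremes.** Kwaśnicki (2020), proving a conjecture of Chaumont and Doney, showed that a homogeneous Lévy process which takes positive values is determined by the laws of its maxima over all horizons. The inverse first-passage problem (Ekström and Janson, 2016) recovers a moving boundary, again from data at all horizons.
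- **Data at one time.** Caro and Ruiz (2024) recover a time-dependent Schrödinger potential from the map sending initial to final states. This is the closest analogue in form, but it concerns local potentials in dimension at least two.

No earlier result appears to recover a time-dependent Lévy triplet from extremes observed at one horizon. Theorems 1 and 2 do so, for one-sided jumps and for piecewise analytic triplets respectively. Both require finite intensity and positive volatility. The volatility thus changes roles: it causes the logarithmic rates of spectral calibration, whereas here identification can fail without it.

Chapters 2 and 3 define the processes and the observations. The identification theorems are stated in Chapter 4 and applied to noisy data in Chapter 5. Open questions and the conclusion follow in Chapters 6 and 7. The main proofs are in Chapter 8, supported by the lemmas of Appendix A.

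# Chapter 2. Lévy processes

**Definition 1.** An *inhomogeneous Lévy process* on $[0,T]$ with triplet $(\sigma_t^2,\gamma_t,\nu_t)$ is a process
$$Y_t=W_{A(t)}+b(t)+J_t,\qquad A(t)=\int_0^t\sigma_s^2\,ds,\qquad b(t)=\int_0^t\gamma_s\,ds .$$
Here $W$ is a Brownian motion, and $J_t$ is the sum of the jumps up to time $t$ of an independent Poisson random measure with intensity $ds\,\nu_s(dx)$. Each $\nu_t$ is a finite measure on $\mathbb R\setminus\{0\}$. The triplet is measurable in $t$, and $\sigma_t$, $\gamma_t$ and $\nu_t(\mathbb R)$ are bounded.

Write $\Lambda_t=\int_0^t\nu_s\,ds$, and let $p_{s,t}$ be the law of $Y_t-Y_s$. By the Lévy–Khintchine representation, $p_{0,t}$ and $(A(t),b(t),\Lambda_t)$ determine each other. The supremum and infimum of $Y$ over $[0,T]$ are denoted by $\overline Y$ and $\underline Y$.

**Definition 2.** The process $Y$ is called

1. *non-degenerate* if $\inf_t\sigma_t>0$;
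2. *one-sided* if $\Lambda_T$ is concentrated on $(-\infty,0)$ or on $(0,\infty)$;
3. *piecewise analytic* if $[0,T]$ splits into finitely many intervals, on each of which the triplet agrees with a function that is real analytic near the closed interval. For $\nu_t$, analyticity refers to the total variation norm.

A process $\tilde Y$ is a *time change* of $Y$ if it has the law of $(Y_{c(t)})_t$ for an increasing homeomorphism $c$ of $[0,T]$.

Piecewise constant triplets are piecewise analytic, whatever their jump measures and break points. So are the Merton and Kou models with piecewise analytic parameter functions.

The *reversed process* $Y^R_t=Y_T-Y_{(T-t)-}$ runs through the triplet of $Y$ backwards and satisfies
$$Y^R_T=Y_T,\qquad \overline{Y^R}=Y_T-\underline Y\qquad\text{a.s.}\tag{2.1}$$
The process $-Y^R$ is called the *mirror image* of $Y$.

# Chapter 3. The model

## 3.1 The option functions

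The asset price is $S_t=S_0e^{Y_t}$ and the interest rate $r$ is a known constant. The martingale condition reads
$$\mathbb E\,e^{Y_t}=e^{rt},\qquad 0\le t\le T.\tag{3.1}$$
Consider puts with maturity $T$ and strike $S_0e^k$, knocked out above $S_0e^{h}$ or below $S_0e^{-h}$, where $h>0$. After division by the discounted strike, their prices are
$$\mathcal O^\uparrow(h,k)=\mathbb E\big[(1-e^{Y_T-k})^+;\ \overline Y\le h\big],\qquad 
\mathcal O^\downarrow(h,k)=\mathbb E\big[(1-e^{Y_T-k})^+;\ -\underline Y\le h\big].$$

**Proposition 1.** *Let $E$ be a standard exponential variable independent of $Y$. Then $\mathcal O^\uparrow$ and $\mathcal O^\downarrow$ are the distribution functions of $(\overline Y,Y_T+E)$ and $(-\underline Y,Y_T+E)$. Knowing them is equivalent to knowing the laws of $(\overline Y,Y_T)$ and $(\underline Y,Y_T)$, respectively.*

*Proof.* We have $\mathbb P(y+E\le k)=(1-e^{y-k})^+$, and the characteristic function of $E$ has no zeros. ∎

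## 3.2 The observations

A contract is a point $z=(\uparrow,h,k)$ or $z=(\downarrow,h,k)$, with price $\mathcal O(z)$. The set $Z$ of available contracts consists of one or two copies of $(0,\infty)\times\mathbb R$. The observations are
$$O_i=\mathcal O(z_i)+\delta_i\varepsilon_i,\qquad i=1,\dots,N.\tag{3.2}$$
The $\varepsilon_i$ are centred and uncorrelated with variance at most one, and $|\delta_i|\le\delta$ for a known $\delta>0$. The design is deterministic. Its empirical measure $\pi_N$ converges weakly to a probability measure $\pi$ with a positive density on $Z$.

# Chapter 4. Identification

This chapter contains the main results. Quantities belonging to a second process $\tilde Y$ carry a tilde.

**Theorem 1.** *Let $Y$ and $\tilde Y$ be non-degenerate inhomogeneous Lévy processes on $[0,T]$, and let $Y$ be one-sided. If $\mathcal O^\uparrow=\tilde{\mathcal O}^\uparrow$ or $\mathcal O^\downarrow=\tilde{\mathcal O}^\downarrow$, then $\tilde Y$ is a time change of $Y$. If in addition both satisfy (3.1) with $r\ne0$, their triplets agree for almost every $t$.*

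No smoothness in time or in the jump size is assumed, and the two processes need not be close to each other.

**Theorem 2.** *Let $Y$ and $\tilde Y$ be non-degenerate and piecewise analytic, with jumps of any sign. If $\mathcal O^\uparrow=\tilde{\mathcal O}^\uparrow$ and $\mathcal O^\downarrow=\tilde{\mathcal O}^\downarrow$, then $\tilde Y$ is a time change of $Y$. If in addition both satisfy (3.1) with $r\ne0$, their triplets agree for almost every $t$.*

This covers the piecewise constant model of (Report). For $r\neq0$, barrier options with the last maturity determine all of its triplets, together with the number and the positions of the break points.

A time change preserves extremes and terminal values. For $r=0$ it also preserves (3.1), so in that case it cannot be identified. Two further assumptions cannot be dropped either.

**Theorem 3.** *Let $r>0$. In each of the following cases there are a horizon $T$ and two piecewise analytic processes satisfying (3.1) which are not time changes of each other.*

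*(a) Both are non-degenerate, and $\mathcal O^\uparrow=\tilde{\mathcal O}^\uparrow$.*

*(b) Both have $\sigma\equiv0$ and only negative jumps, and $\mathcal O^\uparrow=\tilde{\mathcal O}^\uparrow$ and $\mathcal O^\downarrow=\tilde{\mathcal O}^\downarrow$.*

The idea behind Theorem 1 is to average the price at time $t$ over the jumps that occur *before* $t$. This average solves the heat equation, which contains no unknown parameter. Its values at times $0$ and $T$ are known, and on a half-line they determine it at all times in between. The knock-out condition then yields the parameters.

Theorem 2 is proved by reading off the Taylor coefficients of the triplet from the boundary condition, at the first time at which the two models differ.

# Chapter 5. Confidence sets and a test of homogeneity

Fix $r\ne0$, bounds $0<\sigma_{\min}\le\sigma_{\max}$, and a finite measure $\bar\nu$ on $\mathbb R\setminus\{0\}$ with $\int e^x\bar\nu(dx)<\infty$. Consider the models satisfying (3.1) with $\sigma_{\min}\le\sigma_t\le\sigma_{\max}$ and $\nu_t\le\bar\nu$. Let $\mathcal G$ be one of the following classes.

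- **(I)** All such models, where $\bar\nu$ is concentrated on one side of zero. One type of barrier is observed.
- **(II)** All such models that are piecewise constant with at most $n$ pieces, where $n$ is fixed and the break points are unknown. Both types of barrier are observed.

Models are compared through
$$d(P,\tilde P)=\sup_{t\le T}\big(|A(t)-\tilde A(t)|+\|\Lambda_t-\tilde\Lambda_t\|_{BL}\big),$$
where $\|\cdot\|_{BL}$ is the bounded Lipschitz norm. Write $z'\preceq z$ if the contracts have the same type, $h'\le h$ and $k'\le k$. Using cumulated residuals as in Stute (1997), define
$$D_N(P)^2=\int\Big(\frac1N\sum_{i:\,z_i\preceq z}\big(O_i-\mathcal O_P(z_i)\big)\Big)^2\pi(dz),\qquad 
\mathcal C_N=\Big\{P\in\mathcal G:\ D_N(P)\le\frac{\delta}{\sqrt{N\alpha_N}}\Big\}.$$

**Theorem 4.** *Let the true model $P_0$ belong to $\mathcal G$, and let $\alpha_N\in(0,1)$ satisfy $N\alpha_N\to\infty$.*

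*(a) For every $N$, $\mathbb P(P_0\in\mathcal C_N)\ge1-\alpha_N$.*

*(b) There is a deterministic sequence $\eta_N\to0$, independent of $P_0$, which bounds the $d$-diameter of $\mathcal C_N$.*

*(c) Reject homogeneity when $\mathcal C_N$ contains no model with a constant triplet. This test has level $\alpha_N$. Its power is at least $1-\alpha_N$ whenever $P_0$ has distance greater than $\eta_N$ from the homogeneous models in $\mathcal G$.*

If $\alpha_N\to0$, any measurable choice from $\mathcal C_N$ is therefore a uniformly consistent estimator. The test is then consistent against every inhomogeneous model in $\mathcal G$, because the homogeneous models form a closed set.

*Proof.* We have $\mathbb E D_N(P_0)^2\le\delta^2/N$, so (a) is Markov's inequality. Part (c) follows from (a) and (b).

For (b), note first that $(\mathcal G,d)$ is compact. Along a subsequence, $\sigma_t^2$ and $d\nu_t/d\bar\nu$ converge weak\* in $L^\infty(dt)$ and $L^\infty(dt\otimes\bar\nu)$. In class (II) the break points can be taken to converge as well. Then $A(t)$ and $\Lambda_t$ converge for each $t$, and uniformly in $t$ because they are equi-Lipschitz.

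Convergence in $d$ implies uniform convergence of $b$, by (3.1) and domination by $\bar\nu$. Hence the processes converge in law in the Skorokhod space (Jacod and Shiryaev, 2003, Theorem VII.3.4). By Proposition 1, the option functions converge $\pi$-almost everywhere. It follows that
$$\Delta(P,\tilde P)^2=\int\Big(\int_{z'\preceq z}(\mathcal O_P-\mathcal O_{\tilde P})(z')\,\pi(dz')\Big)^2\pi(dz)$$
is continuous on $\mathcal G\times\mathcal G$. It vanishes only if the option functions agree, and hence, by Theorem 1 or 2, only if $P=\tilde P$.

Let $e_N$ be the supremum of $|\pi_N-\pi|$ over rectangles. Then $e_N\to0$, since $\pi$ has a density. By Proposition 1, $\mathcal O_P\mathbf 1\{\cdot\preceq z\}$ is a mixture of indicators of rectangles. Thus for $P,\tilde P\in\mathcal C_N$,
$$\Delta(P,\tilde P)\le D_N(P)+D_N(\tilde P)+2e_N\le 2\delta(N\alpha_N)^{-1/2}+2e_N .$$
Let $\eta_N$ be the supremum of $d(P,\tilde P)$ over all pairs in $\mathcal G$ for which $\Delta$ is at most the right-hand side. By compactness, $\eta_N\to0$. ∎

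# Chapter 6. Discussion and further research

The main case left open is that of two-sided jumps with merely measurable time dependence, when both barriers are observed. Theorem 3(a) shows that a proof would have to use both barriers. Jumps of infinite intensity are not treated either.

Theorem 4 gives no rate for $\eta_N$. The proofs use backward uniqueness and analytic continuation, so slow nonparametric rates are to be expected. Moreover, calendar time is identified only through $r$, which will matter in practice when $r$ is small.

Continuous monitoring is needed for exact identification. Contracts monitored on a fixed finite set of dates depend on $(A,b,\Lambda)$ only at those dates.

# Chapter 7. Conclusion

For non-degenerate jump-diffusions of finite intensity, one maturity of barrier prices determines the time-dependent triplet, up to a time change, in two settings. One barrier suffices for one-sided jumps, and two suffice for piecewise analytic triplets. With a non-zero interest rate the identification is exact. Homogeneity within a maturity period then becomes a testable hypothesis in the classes of Chapter 5.

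# Chapter 8. Proofs

## 8.1 Reduction and notation

If $\tilde Y$ has the law of $Y_{c(\cdot)}$ and both satisfy (3.1), then $e^{rt}=e^{rc(t)}$. For $r\neq0$ this gives $c(t)=t$. So only the statements about time changes in Theorems 1 and 2 need to be proved.

In both theorems, $Y_T$ and $\tilde Y_T$ have the same law, so
$$A(T)=\tilde A(T),\qquad b(T)=\tilde b(T),\qquad \Lambda_T=\tilde\Lambda_T.\tag{8.1}$$
Replace $Y$ by $Y_{A^{-1}(\cdot)}$ and $\tilde Y$ by $\tilde Y_{\tilde A^{-1}(\cdot)}$, and call the common horizon $T$ again. This preserves the option functions and the properties in Definition 2. We may thus assume $\sigma\equiv\tilde\sigma\equiv1$, and must show that $b=\tilde b$ and $\Lambda=\tilde\Lambda$.

For any process as in Definition 1, define the killed transition operators
$$U(s,t)g(y)=\mathbb E\Big[g(y+Y_t-Y_s);\ y+\sup_{s\le s'\le t}(Y_{s'}-Y_s)\le0\Big].$$
They are contractions on $H=L^2(-\infty,0)$ and satisfy $U(s,t)U(t,t')=U(s,t')$. The operator $U(0,T)$ and the law of $(\overline Y,Y_T)$ determine each other. The image of a measure $\rho$ under the kernel $U$ is written $\rho U$.

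Substituting $y'=y+Y_t-Y_s$ in $\langle f,U(s,t)g\rangle$ shows that the adjoint $U(s,t)^*$ is the killed operator of the mirror image of $Y$ on $[s,t]$.

## 8.2 Proof of Theorem 1

By (8.1), $\tilde Y$ jumps to the same side as $Y$. Passing to $-Y$ and using (2.1) if necessary, we may assume that all jumps are negative and that $U(0,T)=\tilde U(0,T)$.

Fix a bounded continuous function $g$ and put $u(t,y)=U(t,T)g(y)$ for $y\in\mathbb R$. This function is left-continuous in $y$. For $t<T$ it vanishes on $y\ge0$, since $Y$ immediately exceeds its starting level. Let $\mu_t$ be the law of $b(t)+J_t$, and define
$$v(t,z)=\int u(t,z+x)\,\mu_t(dx).$$

**Step 1: $v$ solves the heat equation on $\Omega=\{(t,z):z<-b(t)\}$.** Put $B_s=z+W_s-W_t$ for $s\ge t$. Since $J_t$ is independent of the increments of $Y$ after $t$,
$$v(t,z)=\mathbb E\Big[g\big(B_T+b(T)+J_T\big);\ \sup_{t\le s\le T}\big(B_s+b(s)+J_s\big)\le0\Big].$$
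Let $\zeta\in[t,T]$ be a stopping time of $B$ such that $(s,B_s)\in\Omega$ for $t\le s\le\zeta$. Because $J\le0$, the constraint in this expectation holds automatically up to time $\zeta$. The strong Markov property of $B$ and the independence of $J$ give
$$v(t,z)=\mathbb E\,v(\zeta,B_\zeta).\tag{8.2}$$
Apply this to exit times from closed rectangles contained in $\Omega$. On each rectangle, $v$ is then the Poisson integral of bounded boundary values for $\partial_t+\frac12\partial_z^2$. In particular, for each $t\in[0,T)$, the function $v(t,\cdot)$ is real analytic on $z<-b(t)$.

**Step 2: $v=\tilde v$ on $\Omega\cap\tilde\Omega$.** Let $w=v-\tilde v$. The data give $w(0,\cdot)=0$. By (8.1) we have $\mu_T=\tilde\mu_T$, so $w(T,\cdot)=0$ as well.

Choose $C>\max(\sup b,\sup\tilde b)$. Apply (8.2) to $v$ and $\tilde v$, with $\zeta$ the minimum of $T$ and the hitting time of $-C$. For $x>0$ this gives
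$$w(t,-C-x)=\int_t^T\frac{x}{\sqrt{2\pi(s-t)^3}}\;e^{-x^2/(2(s-t))}\,w(s,-C)\,ds.\tag{8.3}$$
For $t=0$ the left side vanishes for every $x>0$. After division by $x$ and the substitution $q=1/(2s)$, the right side is a Laplace transform in $x^2$. Hence $w(s,-C)=0$ for almost every $s$.

Now (8.3) gives $w(t,z)=0$ for all $t<T$ and $z<-C$. By analyticity,
$$v(t,z)=\tilde v(t,z)\qquad\text{for } z<-\max\big(b(t),\tilde b(t)\big).\tag{8.4}$$
This use of (8.3) is the elementary one-dimensional case of backward uniqueness on a half-space; compare Escauriaza, Seregin and Šverák (2003).

**Step 3: recovery of the parameters.** Fix $t\in(0,T)$. The two processes play symmetric roles, so assume $b(t)\le\tilde b(t)$ at this particular time. The measure $\tilde\mu_t$ has the convolution inverse
$$\tilde\mu_t^{-1}=e^{\tilde\Lambda_t(\mathbb R)}\,\delta_{-\tilde b(t)}*\sum_{j\ge0}\frac{(-\tilde\Lambda_t)^{*j}}{j!},$$
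which is a finite signed measure on $(-\infty,-\tilde b(t)]$. Therefore $\rho=\mu_t*\tilde\mu_t^{-1}$ is a finite signed measure on $(-\infty,0]$. It has total mass one and does not depend on $g$.

For $y<0$, (8.4) yields
$$\tilde u(t,y)=\int\tilde v(t,y+z)\,\tilde\mu_t^{-1}(dz)=\int v(t,y+z)\,\tilde\mu_t^{-1}(dz)=\int u(t,y+x)\,\rho(dx).$$
Let $y\uparrow0$. By left-continuity, dominated convergence and $\tilde u(t,0)=0$,
$$\int U(t,T)g\,d\rho=0 .$$
Since $g$ is arbitrary, Lemma 1(b) shows that $\rho$ vanishes on $(-\infty,0)$. Hence $\rho=\delta_0$, that is, $\mu_t=\tilde\mu_t$. Uniqueness in the Lévy–Khintchine representation gives $b(t)=\tilde b(t)$ and $\Lambda_t=\tilde\Lambda_t$. ∎

*Remark.* For $g(y)=(1-e^{y-k})^+$ we have $\mathcal O^\uparrow(h,h+k)=v(0,-h)$, which is analytic in $h>0$ by Step 1. If both processes have only negative jumps, it is therefore enough that $\mathcal O^\uparrow=\tilde{\mathcal O}^\uparrow$ for all strikes and for the barriers in one open interval.

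## 8.3 Proof of Theorem 2

Determining Taylor coefficients at a boundary and then removing one analytic layer after another is the strategy of Kohn and Vogelius (1984, 1985) for the conductivity problem. Here the layers are time intervals.

Let $\mathcal D=H^2\cap H^1_0$ on $(-\infty,0)$. For $f\in\mathcal D$, extended by zero, put
$$L_tf(y)=\tfrac12f''(y)+\gamma_tf'(y)+\int\big(f(y+x)-f(y)\big)\nu_t(dx).\tag{8.5}$$

Suppose that the triplets do not agree almost everywhere. Let $t_0<T$ be the largest time up to which they do. Then $U(0,t_0)=\tilde U(0,t_0)$, and this operator is injective by Lemma 1(a). Cancelling it gives $U(t_0,T)=\tilde U(t_0,T)$. The same holds for the killed operators of $-Y$ and $-\tilde Y$. We may therefore assume $t_0=0$.

On some interval $[0,t_1]$ both triplets are analytic, and they are not identical there. Hence there are $j\ge0$, a number $c$ and a finite signed measure $m$ on $\mathbb R\setminus\{0\}$, with $(c,m)\ne(0,0)$, such that
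$$(\gamma_t-\tilde\gamma_t,\ \nu_t-\tilde\nu_t)=t^j(c,m)+O(t^{j+1}).$$
Thus $L_t-\tilde L_t=t^jG+O(t^{j+1})$ as operators from $\mathcal D$ to $H$, where
$$Gf(y)=cf'(y)+\int\big(f(y+x)-f(y)\big)m(dx).$$
For $f\in\mathcal D$, the function $Gf$ is continuous on $(-\infty,0]$. Its boundary value
$$\ell(f)=cf'(0-)+\int_{(-\infty,0)}f\,dm$$
is a continuous functional on $\mathcal D$.

**Step 1: $\ell$ vanishes on the range of $U(0,T)$.** For $g\in H$, put $u(t)=U(t,T)g$ and $w(t)=u(t)-\tilde U(t,T)g$. By Lemma 2, both are smooth $\mathcal D$-valued functions on $[0,t_1)$, and
$$w'=-\tilde L_tw-(L_t-\tilde L_t)u,\qquad w(0)=0 .$$
Differentiating repeatedly at $t=0$ gives $w^{(i)}(0)=0$ for $i\le j$, and
$$w^{(j+1)}(0)=-j!\,Gu(0).$$
The left side belongs to $\mathcal D$, so its boundary value is zero. Hence $\ell(U(0,T)g)=0$.

**Step 2: $\ell=0$.** For $0<s\le t_1$, the functional $\ell\circ U(0,s)$ is continuous on $H$ by Lemma 2. By Step 1 it vanishes on the range of $U(s,T)$. This range is dense, because $U(s,T)^*$ is injective by Lemma 1(a). So $\ell(U(0,s)f)=0$ for all $f\in H$.

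For $f\in\mathcal D$, the functions $U(0,s)f$ are bounded in $\mathcal D$ and converge to $f$ in $H$ as $s\downarrow0$. They therefore converge weakly in $\mathcal D$, and $\ell(f)=0$.

Testing with $f\in C_c^\infty(-\infty,0)$ gives $m=0$ on $(-\infty,0)$, and then $c=0$. The same argument for $-Y$ and $-\tilde Y$, which uses $\mathcal O^\downarrow$, gives $m=0$ on $(0,\infty)$. This contradicts $(c,m)\ne(0,0)$. ∎

## 8.4 Proof of Theorem 3

### 8.4.1 Preliminaries

Let $Y$ have only negative jumps. For $x<0$, let $f_x$ be the law of $\inf\{t:x+Y_t>0\}$, restricted to $[0,T)$. There is no overshoot, so the strong Markov property gives
$$\delta_x*p_{0,T}=\delta_xU(0,T)+\int f_x(ds)\,p_{s,T}.\tag{8.6}$$

Put $\omega(x)=e^{3x}(1+|x|)^{-2}$ for $x<0$. As reference measure, take Lebesgue measure on $(-\infty,0)$ in part (a), and counting measure on the negative integers in part (b). Let $\mathfrak A$ be the Banach space of signed measures with a density $f$ such that $\sup|f|/\omega<\infty$. Since $\omega*\omega\le C\omega$, convolution is a continuous product on $\mathfrak A$. Let $\nu\in\mathfrak A$ have density $\omega$. Its mass is at most $1/3$.

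Let $s\mapsto a_s\in\mathfrak A$ be continuous and piecewise analytic on $[0,1]$, with $a_0=a_1=0$. Assume that $a_s$ and $\partial_sa_s$ are uniformly small. Then the power series $n_s=\log(\delta_0+a_s)$ converges in $\mathfrak A$, and $|\partial_sn_s|\le\nu/4$. Thus $\nu\pm\partial_sn_s$ are piecewise analytic families of Lévy measures. Set
$$\rho_s=\exp\big(n_s-n_s(\mathbb R)\delta_0\big)=\frac{\delta_0+a_s}{1+a_s(\mathbb R)}.$$
For a process on $[0,1]$ with Lévy measure $\nu$, two modifications are now available:

- replacing $\nu$ by $\nu+\partial_sn_s$ convolves $p_{0,s}$ with $\rho_s$;
- replacing $\nu$ by $\nu-\partial_sn_s$ convolves $p_{s,1}$ with $\rho_s$.

Neither changes $p_{0,1}$.

For all processes built below, $t\mapsto\log\mathbb Ee^{Y_t}$ is finite and piecewise analytic. Its derivative is at least $\frac12-\frac54\cdot\frac13>0$. Taking $r^{-1}\log\mathbb Ee^{Y_t}$ as the new time enforces (3.1) and does not change the option functions. Processes with the same terminal law receive the same horizon. Condition (3.1) can therefore be ignored from now on.

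### 8.4.2 One barrier and two-sided jumps

The plan is to change a killed operator by an operator of rank one, in the spirit of the double commutation method (Gesztesy and Teschl, 1996). The change is then cancelled by a mirror image.

Let $Y=W+J$ on $[0,1]$ have Lévy measure $\nu$, and write $U=U(0,1)$. Define
$$\chi(s)=\big((s-\tfrac13)(\tfrac23-s)\big)^+,\qquad \varphi(x)=\int\chi\,df_x .$$
The function $\varphi$ is positive. Since $J\le0$, it has Gaussian decay, so it is the density of an element of $\mathfrak A$. Put $m_s=\varphi U(0,s)$ and $M(s)=m_s(\mathbb R)>0$.

The map $s\mapsto m_s\in\mathfrak A$ is analytic for $s>0$. Indeed, $\omega(x)/\omega(y)\le e^{3|x-y|}(1+|x-y|)^2$. Hence the Dirichlet heat kernels act holomorphically and uniformly boundedly on $\mathfrak A$ for $|\arg s|<\pi/4$ and $|s|<2$. Convolution with $\nu$ is also bounded on $\mathfrak A$. The expansion of $m_s$ by the number of jumps therefore converges uniformly on this sector.

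Starting (8.6) at time $s$ from the measure $m_s$ gives
$$m_s*p_{s,1}=m_1-\int_s^1M'(t)\,p_{t,1}\,dt.\tag{8.7}$$
For small $|\epsilon|$, define
$$\kappa(s)=1+\epsilon\int_s^1\chi(t)M'(t)\,dt,\qquad a_s=\frac{\epsilon\chi(s)}{\kappa(s)}\,m_s .$$
Let $Y^\epsilon$ have triplet $(1,0,\nu-\partial_sn_s)$. Then $p^\epsilon_{s,1}=\rho_s*p_{s,1}$, where
$$\rho_s=\alpha(s)\delta_0+\beta(s)m_s,\qquad \alpha=\frac{\kappa}{\kappa+\epsilon\chi M},\qquad\beta=\frac{\epsilon\chi}{\kappa+\epsilon\chi M}.$$

Fix $x<0$ and put $Q(t)=\int_0^t\beta\,df^\epsilon_x$. Insert (8.7) into (8.6) for $Y^\epsilon$ and use Fubini's theorem:
$$\delta_x*p_{0,1}=\delta_xU^\epsilon+Q(1)m_1+\int\big(\alpha(t)f_x^\epsilon(dt)-M'(t)Q(t)\,dt\big)\,p_{t,1}.\tag{8.8}$$
Compare this with (8.6) for $Y$ on $(0,\infty)$, where the killed terms and $m_1$ vanish. Lemma 3 gives
$$f_x(dt)=\alpha(t)f^\epsilon_x(dt)-M'(t)Q(t)\,dt .$$
Since $\kappa\beta=\epsilon\chi\alpha$ and $\kappa'=-\epsilon\chi M'$, it follows that $d(\kappa Q)=\epsilon\chi\,df_x$. As $Q(0)=0$ and $\kappa(1)=1$, we obtain $Q(1)=\epsilon\varphi(x)$. Now (8.6) and (8.8) show that
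$$U^\epsilon=(I-\epsilon\Pi)U,\qquad\text{where }\ \Pi f=\varphi\,\langle\varphi,f\rangle .$$

Run first the mirror image of $Y^{\epsilon'}$ and then an independent copy of $Y^\epsilon$. The killed operator of the resulting process on $[0,2]$ is
$$(U^{\epsilon'})^*U^\epsilon=U^*(I-\epsilon'\Pi)(I-\epsilon\Pi)U .$$
For $\epsilon'=-\epsilon/(1-\epsilon\|\varphi\|_H^2)$, this equals $U^*U$. Hence $\mathcal O^\uparrow$ does not depend on $\epsilon$.

All these processes have $\sigma\equiv1$, so a time change between two of them would be the identity. But the jump measures for $\epsilon\ne0$ differ from those for $\epsilon=0$. This proves (a). ∎

### 8.4.3 Two barriers and no diffusion

Let $\mathsf H$ be the process $s+J_s$ on $[0,1]$ with the lattice Lévy measure $\nu$, and let $(q_s)_{s\ge0}$ be its convolution semigroup. The inverse
$$q_1^{-1}=\delta_{-1}*\exp\big(\nu(\mathbb R)\delta_0-\nu\big)$$
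belongs to $\mathfrak A$ and has mass one. For small $\epsilon>0$, put $a=a(s)=\epsilon s(1-s)$ and $a_s=a(s)\,q_1^{-1}$. Let $\mathsf K$ have triplet $(0,1,\nu+\partial_sn_s)$. Its law at time $s$ is $q_s*\rho_s$, with $\rho_s=(\delta_0+aq_1^{-1})/(1+a)$.

On $[0,3]$, let $Y$ be the concatenation of independent blocks $\mathsf H,\mathsf H,\mathsf K$, and let $\tilde Y$ be that of $\mathsf H,\mathsf K,\mathsf K$. For $t\notin(1,2)$, the laws $p_{0,t}$ and $p_{t,3}$ are the same for both processes. For $0<s<1$,
$$p_{1+s,3}=q_{2-s},\qquad\tilde p_{1+s,3}=q_{2-s}*\rho_s^{-1},\qquad p_{2+s,3}=q_{1-s}*\rho_s^{-1}.$$
Together with $\tilde p_{0,1+s}=q_{1+s}*\rho_s$, this gives
$$\tilde p_{1+s,3}=(1+a)\,p_{1+s,3}-a\,p_{2+s,3},\qquad 
\tilde p_{0,1+s}=\frac{p_{0,1+s}+a\,p_{0,s}}{1+a}.\tag{8.9}$$

By (8.6) and the first identity in (8.9),
$$\delta_xU(0,3)-\delta_x\tilde U(0,3)=\int F(dt)\,p_{t,3}$$
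for a finite signed measure $F$ on $[0,3)$. The left side vanishes on $(0,\infty)$, so $F=0$ by Lemma 3. Thus $\mathcal O^\uparrow=\tilde{\mathcal O}^\uparrow$.

For the reversed processes we have $p^R_{t,3}=p_{0,3-t}$. The second identity in (8.9) allows the same argument, and (2.1) then gives $\mathcal O^\downarrow=\tilde{\mathcal O}^\downarrow$.

Both processes have $b(t)=t$ and their jump measures differ, so they are not time changes of each other. This proves (b). ∎

# Appendix A. Additional lemmas

In Lemmas 1 and 2, $\sigma\equiv1$ and $L_t$ is given by (8.5). The operators $L_t-\frac12\partial^2$ are uniformly bounded from $H^1_0$ to $H$. By standard parabolic theory (Lions and Magenes, 1972), the problem
$$\partial_su+L_su=0,\qquad u(t)=g\in H,$$
has a unique solution in $C([0,t];H)\cap L^2(0,t;H_0^1)$. For $g\in H^1_0$ it is a strong solution, meaning that it lies in $H^1(0,t;H)\cap L^2(0,t;\mathcal D)$.

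Itô's formula extends to strong solutions by smooth approximation, because the density of $p_{s,s'}$ has $L^2$ norm $O((s'-s)^{-1/4})$. It gives $u(s)=U(s,t)g$, first for $g\in H^1_0$ and then, by continuity, for $g\in H$.

**Lemma 1.** *(a) The operators $U(s,t)$ and $U(s,t)^*$ are injective on $H$.*

*(b) Let $t<T$, and let $\rho$ be a finite signed measure on $(-\infty,0]$ with $\rho U(t,T)=0$. Then $\rho$ vanishes on $(-\infty,0)$.*

*Proof.* (a) The argument is that of Bardos and Tartar (1973). Let $\mathcal A=1-\frac12\partial^2$ on $\mathcal D$. After reversing time, a strong solution satisfies $u'=-\mathcal Au+f$ with $\|f\|^2\le C\langle\mathcal Au,u\rangle$. As long as $u\ne0$, the quotient $q=\langle\mathcal Au,u\rangle/\|u\|^2$ satisfies
$$q'=\frac{2\langle(\mathcal A-q)u,\ f-(\mathcal A-q)u\rangle}{\|u\|^2}\le\frac{\|f\|^2}{2\|u\|^2}\le\frac C2\,q .$$
So $q$ stays bounded. Since $(\log\|u\|)'\ge-q-\sqrt{Cq}$, a non-zero strong solution cannot reach zero.

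Now let $U(s,t)g=0$. For almost every $t'\in(s,t)$ we have $U(t',t)g\in H^1_0$, and hence $U(t',t)g=0$ by the above. Letting $t'\uparrow t$ gives $g=0$. The adjoint is the killed operator of the mirror image, so it is injective too.

(b) For $t<s<T$, the variation of $\rho U(t,s)$ is dominated by $|\rho|*p_{t,s}$, which has a bounded integrable density. So $\rho U(t,s)$ has a density in $H$. This density is annihilated by $U(s,T)^*$ and vanishes by (a). For $g\in C_c(-\infty,0)$, letting $s\downarrow t$ in $\int U(t,s)g\,d\rho=0$ gives $\int g\,d\rho=0$. ∎

**Lemma 2.** *Let the triplet be analytic near $[0,t_1]$, and let $0<s\le t_1$. For $g\in H$, the map $t\mapsto U(t,s)g$ belongs to $C^\infty([0,s);\mathcal D)$. Moreover, for $g\in H$ and $f\in\mathcal D$,*
$$\|U(0,s)g\|_{\mathcal D}\le Cs^{-1}\|g\|_H,\qquad\|U(0,s)f\|_{\mathcal D}\le C\|f\|_{\mathcal D}.$$

*Proof.* The $L_t$ are lower-order perturbations of $\frac12\partial^2$. They therefore generate analytic semigroups with uniform bounds and have the common domain $\mathcal D$. The map $t\mapsto L_t$ is smooth with values in the bounded operators from $\mathcal D$ to $H$. Under these hypotheses the assertions are the Sobolevskii–Tanabe estimates and the accompanying regularity theorem; see Tanabe (1979, Chapter 5) or Friedman (1969, Part 2). ∎

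**Lemma 3.** *Let $Y$ have only negative jumps. Suppose that $Y$ is homogeneous with $\sigma>0$, or that $Y_t=t+J_t$. If $F$ is a finite signed measure on $[0,T)$ and $\int F(ds)\,p_{s,T}$ vanishes on $(0,\infty)$, then $F=0$.*

*Proof.* In the first case, write $\mathbb Ee^{\theta Y_t}=e^{t\psi(\theta)}$ for $\theta\ge0$. The function $\Phi(q)=\int e^{(T-s)q}F(ds)$ is entire of exponential type and bounded on $\operatorname{Re}q\le0$. By assumption, $\Phi(\psi(\theta))$ is the Laplace transform of a finite measure on $(-\infty,0]$, so it is bounded for $\theta\ge0$. Since $\psi(\theta)\to\infty$, $\Phi$ is bounded on $[0,\infty)$. The Phragmén–Lindelöf principle in the two right quadrants and Liouville's theorem show that $\Phi$ is constant. As $\Phi(q)\to0$ for $q\to-\infty$, we get $F=0$.

In the second case, $p_{s,T}$ has an atom of mass at least $e^{-\Lambda_T(\mathbb R)}$ at $T-s>0$. For $\theta>0$, the integral of $e^{\theta y}$ against the rest of $p_{s,T}$ is at most $e^{\theta(T-s)}\int e^{\theta x}\Lambda_T(dx)$. On $(0,\infty)$, the contributions of the atoms and of the rest cancel. Comparing their total variations with weight $e^{\theta y}$ gives
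$$e^{-\Lambda_T(\mathbb R)}\int e^{\theta(T-s)}|F|(ds)\le\int e^{\theta x}\Lambda_T(dx)\cdot\int e^{\theta(T-s)}|F|(ds).$$
The first factor on the right tends to zero as $\theta\to\infty$. Hence $F=0$. ∎

# Bibliography

- Bardos, C. and Tartar, L. (1973). Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50.
- Bayraktar, E. and Nadtochiy, S. (2015). Weak reflection principle for Lévy processes. *Ann. Appl. Probab.* 25.
- Belomestny, D. and Reiß, M. (2006). Spectral calibration of exponential Lévy models. *Finance Stoch.* 10.
- Caro, P. and Ruiz, A. (2024). An inverse problem for data-driven prediction in quantum mechanics. *J. Math. Phys.* 65.
- Carr, P. and Crosby, J. (2010). A class of Lévy process models with almost exact calibration to both barrier and vanilla FX options. *Quant. Finance* 10.
- Cont, R. and Tankov, P. (2004). Non-parametric calibration of jump-diffusion option pricing models. *J. Comput. Finance* 7.
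- Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* 26.
- Escauriaza, L., Seregin, G. and Šverák, V. (2003). Backward uniqueness for the heat operator in a half-space. *Algebra i Analiz* 15.
- Friedman, A. (1969). *Partial Differential Equations.* Holt, Rinehart and Winston.
- Gesztesy, F. and Teschl, G. (1996). On the double commutation method. *Proc. Amer. Math. Soc.* 124.
- Guillaume, T. (2026). Extrema, barrier options, and semi-analytic leverage corrections in stochastic-clock volatility models. arXiv:2605.06677.
- Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- Kohn, R. and Vogelius, M. (1984, 1985). Determining conductivity by boundary measurements, I and II. *Comm. Pure Appl. Math.* 37 and 38.
- Kwaśnicki, M. (2020). Random walks are determined by their trace on the positive half-line. *Ann. H. Lebesgue* 3. arXiv:1902.08481.
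- Lions, J.-L. and Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications*, Vols. I and II. Springer.
- (Report). The source thesis on the nonparametric calibration of inhomogeneous Lévy processes from option prices, in particular Section 2.2 and Chapter 8.
- Söhl, J. (2014). Confidence sets in nonparametric calibration of exponential Lévy models. *Finance Stoch.* 18.
- Söhl, J. and Trabs, M. (2014). Option calibration of exponential Lévy models: confidence intervals and empirical results. *J. Comput. Finance* 18.
- Stute, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* 25.
- Tanabe, H. (1979). *Equations of Evolution.* Pitman.
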